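# From Energy to Probability: Worst-Case Tensor Train Ranks of MRFs with Bounded Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy of a low-order Markov random field (MRF) has small Tensor Train (TT) ranks, while its distribution often does not. One cause is the information shared across a cut of the train. We determine how much rank is needed in the worst case once this information is bounded. Let the energy have TT-rank at most $r$ and range at most $M$. Let $L$ bound the smooth max-information across every cut, plus a logarithmic term that depends on the accuracy. We prove that the distribution has an $\ell_1$-approximation of TT-rank $\exp O(\sqrt{rL\log(2rM)}+L)$. For error $1/2$, we construct MRFs with potentials of order four that attain this exponent up to a constant factor, in every order of the variables. They exist whenever $r\ge C$, $M\ge r^C$ and $C\log M\le L\le r\log M$, where $C$ is an absolute constant. A version on $n$ binary variables has $O(n^2)$ potentials and information $O(\log n)$, yet needs rank $2^{\Omega(n)}$.

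## 1. Introduction

Novikov et al. (2014) proposed to treat the energy $\mathbf E$ and the distribution $\mathbf P=e^{-\mathbf E}/Z$ of an MRF as tensors in the TT-format. They proved a polynomial bound on the TT-ranks of low-order energies. They observed experimentally that the ranks of the distribution stay large after rounding, and suggested that an accurate low-rank representation is unlikely to exist. This paper asks how far their bound for the energy can be carried over to the distribution.

There is an evident obstacle. A train of rank $\ell$ carries only about $\log\ell$ nats of information across a cut, and the halves of an MRF may share much more. The question is what happens when this obstacle is absent. Do a low-rank energy and a small amount of information together give a low-rank distribution?

Let $r$ bound the TT-rank of the energy, $M$ its range, and $L$ the information. Roughly speaking, the logarithm of the required rank is at least the information, and polynomial approximation of the exponential bounds it by $r\log M$. We show that in the worst case it is the geometric mean $\sqrt{L\cdot r\log M}$. Here information means smooth max-information, as defined in sec. 4.

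The paper contributes the following:

- A family of MRFs of order four whose energy rank and information are small, but whose distribution needs exponential TT-rank. This holds for every order of the variables, for cores of arbitrary signs, and at $\ell_1$-error $1/2$ (theorem 1).
- An upper bound $\exp O(\sqrt{rL\log(2rM)}+L)$ for every MRF, with no assumption on the graph or on correlation decay (theorem 2). The exponents of the two bounds match up to a constant factor in the range stated in the abstract (corollary 1).
- A threshold in the order of the potentials. For binary MRFs with polynomially bounded energy and logarithmic information, order three always allows rank $\exp O(\sqrt n\log n)$, while order four can force $2^{\Omega(n)}$ (corollary 2).

Sec. 2 discusses earlier work. Sec. 3 and 4 fix the notation and define the quantities involved. Sec. 5 gives the construction and sec. 6 the upper bound. The supplementary material at the end contains all the proofs.

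## 2. Related work

The relevant literature falls into three groups: rank bounds for distributions, square-root bounds in communication complexity, and the tools that we borrow.

Rohrbach et al. (2022) bound the TT-ranks of Gaussian densities through the off-diagonal blocks of the precision matrix. Mutual information obeys an area law in thermal states (Wolf et al., 2008), and its scaling is used to judge whether tensor networks suit a dataset (Lu et al., 2021; Convy et al., 2022). It is at most the logarithm of the exact rank (Riazanov & Vyalyi, 2017). In the converse direction, Guth Jarkovský et al. (2020) obtain matrix product approximations from a stronger hypothesis, a bound on a Rényi entanglement of purification. For a general energy of rank $r$ and polynomial range, the upper bounds known to us are exponential in $r$.

Set disjointness on $r$ elements has communication complexity about $\sqrt r$ under product distributions (Babai et al., 1986), and $\Theta(\sqrt{r(I+1)})$ under distributions with mutual information $I$ (Bottesch et al., 2015). This is the closest analogue of our result, but it concerns one particular function. Lovett (2016) proved a square-root bound for Boolean matrices of rank $r$. Hunter et al. (2024) find zero rectangles of density $2^{-O(\sqrt{r\log(1/\alpha)})}$ in intersection matrices with a fraction $\alpha$ of zeros. They also use a level set of the integer inner product to show that this fails for general matrices of rank $r$. Our construction starts from a level set of the same kind and uses the classical spectral bound for inner products modulo a prime.

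Our upper bound uses the factorization norm (Linial & Shraibman, 2009) and rescales factorizations in the spirit of Forster (2002). As in Nisan & Wigderson (1995), restricting only the rows or only the columns makes progress. We decouple the two sides with the Hubbard–Stratonovich transform; see Bauerschmidt & Bodineau (2019) and Eldan (2020) for related decompositions. The use of convexity of a log-partition function resembles the cooling schedules of Štefankovič et al. (2009). Our concentrated sets are analogous to the excellent sets of Malliaris & Shelah (2014). Auerbach bases were applied to trace-norm approximation by Guth Jarkovský et al. (2020).

## 3. Notation

Bold capital letters denote tensors and "$\odot$" is the entrywise product. The Euclidean norm of a vector is $|\cdot|$. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The letter $\Pi$ denotes an orthogonal projector. Logarithms are natural, and implied constants are absolute unless stated otherwise.

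For a tensor with $n\ge2$ indices, the $i$-th *cut* groups them into $x=(x_1,\dots,x_i)$ and $y=(x_{i+1},\dots,x_n)$. It turns a positive distribution $\mathbf P$ into a matrix $P(x,y)$ with marginals $\mu$ and $\nu$. We put
$$Q(x,y)=\mu(x)\nu(y),\qquad \iota(x,y)=\log\frac{P(x,y)}{Q(x,y)}.$$
A *rectangle* is a product $R=A\times B$ of nonempty sets of rows and columns.

## 4. TT-format and information

A tensor has TT-rank at most $r$ if its entries are products $G_1[x_1]\cdots G_n[x_n]$ of real matrices with at most $r$ rows and columns. Equivalently, its matrix at every cut has rank at most $r$ (Oseledets, 2011, Th. 2.1). We also need the approximate form of this fact.

**Fact 1** (Oseledets, 2011, Th. 2.2). *Suppose that at every cut a tensor is within Frobenius distance $\eta$ of a matrix of rank at most $\ell$. Then it is within Frobenius distance $\eta\sqrt{n-1}$ of a tensor of TT-rank at most $\ell$.*

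Let $\mathrm r_\varepsilon(\mathbf P)$ be the least TT-rank of a real tensor $\tilde{\mathbf P}$ with $\|\mathbf P-\tilde{\mathbf P}\|_1\le\varepsilon$. This norm suits inference. Summing the entries of $Z\tilde{\mathbf P}$ gives the partition function with relative error $\varepsilon$, and every marginal of $\tilde{\mathbf P}$ has $\ell_1$-error at most $\varepsilon$.

We measure information by an upper quantile of $\iota$, a form of *smooth max-information*:
$$I_\delta(\mathbf P)=\min\{t\ge0:\ P(\iota>t)\le\delta\ \text{ at every cut}\}.$$
By Markov's inequality, $I_\delta$ is at most $\log(1/\delta)$ plus the largest Rényi information $\log\sum P^2/Q$ over the cuts.

The next lemma puts an approximation with arbitrary signs into a bounded form.

**Lemma 1.** *Let $P$ be within $\ell_1$-distance $\varepsilon$ of a matrix of rank at most $\ell$, and let $\eta>0$. Then $P$ is within $\ell_1$-distance $\varepsilon+\eta$ of a matrix*
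$$P'(x,y)=Q(x,y)\sum_{j=1}^{\ell}a_j(x)b_j(y),\qquad |a_j(x)|\le2,\quad \sum_j|b_j(y)|\le\ell/\eta .$$

Take $\eta=\varepsilon\le1/3$. Then $P'\le\varepsilon P$ wherever $\iota>\log(2\ell/\varepsilon^2)$, so this event has probability at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. This gives the information obstacle in precise form:
$$\log\mathrm r_\varepsilon(\mathbf P)\ge I_{3\varepsilon}(\mathbf P)-\log(2/\varepsilon^2).\tag{1}$$

## 5. MRFs with little information and large TT-ranks

In this section we show that (1) can be exponentially far from the truth for low-order MRFs. The parameters are a large even number $n$, an integer $1\le k\le n$, and a prime $d$. Each variable takes values in $\{0,\dots,d-1\}$.

**Step 1.** Take a 3-regular graph on $n$ nodes in which every bisection cuts at least $b_0n$ edges, where $b_0>0$ is absolute. Such graphs exist for all large even $n$ (Bollobás, 1988). Divide the edges into classes $\mathcal E_1,\dots,\mathcal E_k$, each of size at most $3n/k$.

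**Step 2.** Define the integer quadratic forms
$$q_a=\sum_{\{i,j\}\in\mathcal E_a}x_ix_j,\qquad a=1,\dots,k.$$
The vector $q=(q_1,\dots,q_k)$ takes at most $e^{L_0}$ values, where $L_0=k\log(3nd^2/k)$. Let $t$ be its most frequent value.

**Step 3.** Set
$$\mathbf E=(L_0+3)\sum_{a=1}^k(q_a-t_a)^2.\tag{2}$$

The distribution is nearly uniform on the level set $q=t$. This set is large, so the information is small. It also satisfies a quadratic equation modulo $d$, which low-rank matrices cannot reproduce.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $n$ be even, $1\le k\le\kappa n$, and $d$ prime. Then the energy (2) is a sum of at most $16n^2/k$ potentials of order at most four, and $0\le\mathbf E\le(nd)^5$. In every order of the variables, $\mathbf E$ has TT-rank at most $16n^2/k$,*
$$I_\delta(\mathbf P)\le k\log(3nd^2)+2\log(2/\delta)\quad\text{for all }\delta\in(0,1),$$
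*and*
$$\mathrm r_{1/2}(\mathbf P)\ge d^{\kappa n}.$$

## 6. The TT-format for the distribution

We now show that these examples are as hard as possible. Let the energy have TT-rank at most $r\ge1$, and let $\max\mathbf E-\min\mathbf E\le M$ with $M\ge1$. For $\varepsilon\in(0,1)$ put
$$\delta=\frac{\varepsilon^2}{81n},\qquad\Lambda=\log(2rM),$$
and let $L$ be any number such that
$$L\ge I_\delta(\mathbf P)+\Lambda+\log(1/\delta).\tag{3}$$

### 6.1. The algorithm

Fix a cut and put $\rho=r+4$. The matrix $\iota$ differs from $-E$ by a function of $x$ and a function of $y$, so its rank is at most $r+2$. The entries of $P$ are within a factor $e^M$ of one another, so $|\iota|\le2M$.

A rectangle has *width at most $\Gamma$* if on it
$$\iota(x,y)=\Gamma\langle u(x),v(y)\rangle\tag{4}$$
for some vectors of norm at most one. We may always take them to be unit vectors in $\mathbb R^\rho$. Indeed, project the vectors $u$ onto the span of the vectors $v$, and then the vectors $v$ onto the span of the new vectors $u$. Both families now span one space, whose dimension is the rank. Two extra coordinates, one for each family, restore unit norms.

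The whole matrix has width at most $\Gamma_0=2M\rho$. To see this, expand its rows in an Auerbach basis of the row space for the maximum norm. (Every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors whose coordinate functionals have norm one.)

On a rectangle of small width the exponential of $\iota$ is easy to approximate. We therefore look for few such rectangles that carry most of the probability. To control the search, define the partition function of a rectangle at inverse temperature $s$:
$$Z_R(s)=\sum_{(x,y)\in R}Q(x,y)\,e^{s(\iota(x,y)-L-2)}.$$
Call $R$ *typical* if $P(R\cap\{\iota\le L\})\ge P(R)/2$. For a typical rectangle,
$$Z_R(1/2)\ge e^{-L-1}P(R)/2\ge e^{-L-2}P(R)=Z_R(1).$$
Since $\log Z_R$ is convex, every typical rectangle satisfies
$$Z_R\text{ is nonincreasing on }[0,\tfrac12],\qquad Q(R)\ge Z_R(s)\ge e^{-L-2}P(R)\ \text{ for } s\in[0,\tfrac12].\tag{5}$$

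Put
$$\zeta=1/20,\qquad\beta=e^{-\zeta^2/16},\qquad c(\tau)=\tfrac18\min(\tau,\tau^2/\rho).$$
The following lemma is the main step.

**Lemma 2.** *Let $R$ have width at most $\Gamma$, where $\Gamma\ge8(L+2)$. Let $0<s\le1/8$, $\tau=s\Gamma$ and $c=c(\tau)$. Then $R$ can be partitioned into $\exp O(\tau+\sqrt\rho)$ rectangles $R'$, each with one of four labels:*

- *narrow: $R'$ has width at most $\beta\Gamma$;*
- *cold: $Z_{R'}(2s)\le e^{-c}Z_{R'}(s)$;*
- *rare: these rectangles have total $Q$-mass at most $5e^{-c}Q(R)$;*
- *atypical: $R'$ is not typical.*

Algorithm 1 applies the lemma recursively. A cold or rare step does not reduce the width, so we record a charge for it.

**Algorithm 1. Partition the matrix into rectangles.**

Let $T=\lceil\log_2\Gamma_0+\log_{1/\beta}\Gamma_0\rceil$ and $L^*=2(L+2+2T+\log(1/\delta))$. Start from the whole matrix with $\Gamma=\Gamma_0$, $s=1/\Gamma_0$ and charge zero. Process each node $(R,\Gamma,s)$ as follows.

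1. If $R$ is not typical or its charge exceeds $L^*$, make it a *discarded* leaf.
2. Otherwise, if $s>1/8$ or $\Gamma<8(L+2)$, make it a *kept* leaf.
3. Otherwise split $R$ by lemma 2. The children inherit $\Gamma$, $s$ and the charge, with two changes:
   - in a narrow child, multiply $\Gamma$ by $\beta$;
   - in a cold or rare child, add $c(s\Gamma)$ to the charge and then double $s$.

### 6.2. Analysis of algorithm 1

The algorithm has $O(\Lambda)$ levels. For $1\le c\le r$, a split with charge $c$ creates $\exp O(\sqrt{rc})$ rectangles. The information bound limits the total charge of most points to $O(L)$. The Cauchy–Schwarz inequality then produces the exponent $\sqrt{rL\Lambda}$.

**Theorem 2.** *Let the energy of an MRF have TT-rank at most $r$ and range at most $M$, where $r,M\ge1$. For every $\varepsilon\in(0,1)$ and every $L$ satisfying (3),*
$$\log\mathrm r_\varepsilon(\mathbf P)=O\Big(\sqrt{rL\log(2rM)}+L\Big).$$
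*The approximating tensor can be chosen entrywise nonnegative.*

Together, the two theorems determine the worst case.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for $r\ge C$, $M\ge r^C$ and $C\log M\le L\le r\log M$. Consider all MRFs, with any number of variables and any finite domains, that have energy TT-rank at most $r$, energy range at most $M$, and satisfy (3) with $\varepsilon=1/2$. The largest value of $\log\mathrm r_{1/2}(\mathbf P)$ among them is*
$$\Theta\big(\sqrt{rL\log M}\big).$$
*The lower bound is attained by an MRF of order four, in every order of its variables.*

**Corollary 2.** *Consider families of MRFs on $n$ binary variables with energy range $n^{O(1)}$ and $I_{1/(324n)}(\mathbf P)=O(\log n)$. If the potentials have order at most three, then $\mathrm r_{1/2}(\mathbf P)\le\exp O(\sqrt n\log n)$, with a constant depending on those in the hypotheses. There is such a family of order four with $\mathrm r_{1/2}(\mathbf P)\ge2^{\kappa n}$ in every order of the variables.*

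## 7. Conclusion

A low-rank energy and small information do not give a low-rank distribution. They do reduce the exponent from linear in the energy rank to its square root, and no further general reduction is possible.

Theorem 2 is an existence statement: algorithm 1 works with the full matrix and is not an efficient inference method. The constant-factor match in corollary 1 uses domains that grow with $M$. We do not know whether the exponent $\sqrt n\log n$ in corollary 2 can be improved for potentials of order two or three.

## References

Babai, L., Frankl, P., and Simon, J. Complexity classes in communication complexity theory. In *FOCS*, 1986.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

Bollobás, B. The isoperimetric number of random regular graphs. *European J. Combin.*, 9, 1988.

Bottesch, R., Gavinsky, D., and Klauck, H. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

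Convy, I., Huggins, W., Liao, H., and Whaley, K. B. Mutual information scaling for tensor network machine learning. *Mach. Learn.: Sci. Technol.*, 3, 2022.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

Guth Jarkovský, J., Molnár, A., Schuch, N., and Cirac, J. I. Efficient description of many-body systems with matrix product density operators. arXiv:2003.12418, 2020.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

Linial, N. and Shraibman, A. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34, 2009.

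Lovett, S. Communication is bounded by root of rank. *J. ACM*, 63, 2016.

Lu, S., Kanász-Nagy, M., Kukuljan, I., and Cirac, J. I. Tensor networks and efficient descriptions of classical data. arXiv:2103.06872, 2021.

Malliaris, M. and Shelah, S. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 366, 2014.

Nisan, N. and Wigderson, A. On rank vs. communication complexity. *Combinatorica*, 15, 1995.

Novikov, A., Rodomanov, A., Osokin, A., and Vetrov, D. Putting MRFs on a Tensor Train. In *ICML*, 2014.

Oseledets, I. V. Tensor-Train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.

Riazanov, A. and Vyalyi, M. Exploring the bounds on the positive semidefinite rank. arXiv:1704.06507, 2017.

Rohrbach, P. B., Dolgov, S., Grasedyck, L., and Scheichl, R. Rank bounds for approximating Gaussian densities in the Tensor-Train format. *SIAM/ASA J. Uncertain. Quantif.*, 10, 2022.

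Štefankovič, D., Vempala, S., and Vigoda, E. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

Wolf, M. M., Verstraete, F., Hastings, M. B., and Cirac, J. I. Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.*, 100, 2008.

## Supplementary material

### A. The lower bound

**Proof of lemma 1.** Let $\tilde P$ be the approximation. Replace by zero every row with $\|\tilde P(x,\cdot)\|_1>2\mu(x)$. This increases neither the error nor the rank.

Take an Auerbach basis $e_j$ of the row space for the $\ell_1$-norm. Then $\tilde P(x,\cdot)=\mu(x)\sum_ja_j(x)e_j$ with $|a_j(x)|\le2$. Put $b_j=e_j/\nu$. The $\nu$-mean of $\sum_j|b_j|$ is at most $\ell$, so the columns where this sum exceeds $\ell/\eta$ have mass at most $\eta$. Setting all $b_j$ to zero there adds at most $\eta$ to the error. ∎

**Proof of theorem 1.** The hypothesis gives $n\ge1/\kappa$, so $n$ is large when $\kappa$ is small.

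*Energy.* Expanding (2) gives at most $k(3n/k+1)^2\le16n^2/k$ monomials. Each involves at most four variables and has TT-rank at most one in every order. For large $n$,
$$0\le\mathbf E\le(L_0+3)\,k\,(3nd^2/k)^2\le(nd)^5.$$

*Information.* The choice of $t$ gives $Z\ge e^{-L_0}d^n$. The energy is at least $L_0+3$ wherever $q\ne t$. Hence
$$\mathbf P\le e^{L_0}d^{-n},\qquad\mathbf P(q\ne t)\le e^{-3}<1/20.\tag{6}$$
At any cut, let $\mu_0,\nu_0$ be the uniform distributions on the two sides. By (6),
$$\iota\le L_0+\log(\mu_0/\mu)+\log(\nu_0/\nu).$$
Each ratio has mean one under $P$, so it exceeds $2/\delta$ with probability at most $\delta/2$. This proves the bound on $I_\delta$.

*Rank.* Fix an order and take its middle cut. Let $J$ be the biadjacency matrix of the edges crossing the cut. There are at least $b_0n$ such edges and all degrees are at most three. Choose an induced matching of this bipartite graph greedily. Each choice excludes at most 13 edges, so $J$ has an identity submatrix of size at least $b_0n/13$. Its rank $g$ over $\mathbb F_d$ is therefore at least $b_0n/13$.

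Let $\omega=e^{2\pi\mathrm i/d}$ and $W=\operatorname{Re}\,\omega^{\sum_a(q_a-t_a)}$. Before taking the real part, this matrix equals $(\omega^{x^\top Jy})$ up to row and column factors of modulus one. The Gram matrix of the rows of $(\omega^{x^\top Jy})$ is $d^{n/2}$ times a block diagonal matrix with all-one blocks of size $d^{n/2-g}$. Thus $\|W\|_2\le d^{(n-g)/2}$. By (6), both marginals are at most $e^{L_0}d^{-n/2}$, so
$$\big\|\big(\sqrt{\mu(x)}\,W(x,y)\sqrt{\nu(y)}\big)\big\|_2\le e^{L_0}d^{-g/2}.\tag{7}$$

Also by (6), $\sum PW\ge0.9$. Apply lemma 1 with $\ell=\mathrm r_{1/2}(\mathbf P)$ and $\eta=0.1$. Using $|W|\le1$ for the first inequality and (7) for the second,
$$0.3\le\sum P'W\le20\,\ell^2e^{L_0}d^{-g/2}.$$
Therefore
$$2\log\ell\ge\frac{b_0n}{26}\log d-L_0-\log67.$$
Finally, $L_0\le\kappa n(\log(3/\kappa)+2\log d)$ and $\log67\le\kappa n\log67$. For a small enough absolute $\kappa$ this gives $\log\ell\ge\kappa n\log d$. ∎

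### B. Proof of lemma 2

We need three auxiliary statements. Throughout, $u$ and $v$ are unit vectors in $\mathbb R^\rho$ satisfying (4). The first statement says that a projector which separates the rows from the columns reduces the width.

**Lemma 3.** *Suppose that, for some $\Pi$ and $z$, one of the functions $|\Pi u|^2$, $|\Pi v|^2$ is at least $z+\zeta$ throughout a rectangle and the other is at most $z$ throughout it. Then the rectangle has width at most $\beta\Gamma$.*

*Proof.* By symmetry, let the first function be the larger one. Note that $0\le z\le1$. Put $\eta=\zeta/4$ and $G=I-\eta\Pi$. The vectors $u'=G^{1/2}u$ and $v'=G^{-1/2}v$ have the same inner products as $u$ and $v$, and
$$|u'|^2\le1-\eta(z+\zeta),\qquad|v'|^2\le1+\frac{\eta z}{1-\eta}\le1+\eta z+2\eta^2.$$
The product of these bounds is at most $e^{-\eta\zeta+2\eta^2}=\beta^2$. ∎

Call a set $B$ of columns *$c$-concentrated* if for every $\Pi$ there is a number $b(\Pi)$ such that
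$$\nu\big\{y\in B:\ \big||\Pi v(y)|^2-b(\Pi)\big|>\zeta\big\}\le e^{-c}\nu(B).$$

**Lemma 4.** *For $c\ge1$, every nonempty set $B$ of columns contains a $c$-concentrated subset of mass at least $\exp(-O(c+\sqrt{\rho c}))\,\nu(B)$.*

*Proof.* For nonempty $B'\subseteq B$, let $\Sigma(B')$ be the covariance matrix of $v$ under $\nu$ conditioned on $B'$. Its trace is at most one. Let $B_0$ minimize
$$\Phi(B')=\log\frac{\nu(B)}{\nu(B')}+K\sqrt c\,\operatorname{tr}\Sigma(B')^{1/2},$$
where the absolute constant $K$ is chosen at the end. Comparison with $B$ gives $\nu(B_0)\ge e^{-K\sqrt{\rho c}}\nu(B)$.

*Cells.* Let $\bar v$ and $\Sigma$ be the mean and covariance on $B_0$. Let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalues in $(0,1/c]$. Put $v_1=\Pi_F(v-\bar v)$, and write $S^F=\Pi_FS\Pi_F$ for a matrix $S$.

At most $c$ eigenvalues exceed $1/c$. So on $B_0$ the vector $v-v_1$ lies in an affine space of dimension at most $c$, and its norm is at most 3. Divide $B_0$ into $N=e^{O(c)}$ cells, on each of which $v-v_1$ is within $\zeta/6$ of a fixed vector $z$ with $|z|\le3$. For such a cell put
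$$b(\Pi)=|\Pi z|^2+\operatorname{tr}\Pi\Sigma^F.$$

From each cell, repeatedly remove a subset with two properties, for as long as one exists:

- it has at least a fraction $e^{-c}/4$ of the original mass of the cell;
- for some $\Pi$, the difference $|\Pi v|^2-b(\Pi)$ is above $\zeta$ throughout the subset, or below $-\zeta$ throughout it.

If a cell of mass at least $\nu(B_0)/(2N)$ retains at least half of its mass, then what remains is $c$-concentrated and we are done. Suppose that this does not happen. We will contradict the minimality of $B_0$.

*The covariances must vary.* The removed subsets now carry at least a quarter of the mass of $B_0$. Together with the remainders of the cells, they partition $B_0$ into $e^{O(c)}$ parts $B_j$. Choose $j$ with probability $\nu(B_j)/\nu(B_0)$. Let $m_j$ be the mean of $v_1$ on $B_j$, and put $\Sigma_j=\Sigma(B_j)$ and $\Delta_j=\|\Sigma_j^F-\Sigma^F\|_*$.

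Within a cell, $|\Pi v|^2$ differs from $|\Pi(z+v_1)|^2$ by at most $\zeta/2$. The mean of the latter on $B_j$ is $|\Pi(z+m_j)|^2+\operatorname{tr}\Pi\Sigma_j^F$. Since $|z|\le3$ and $|m_j|\le2$, every removed part satisfies
$$8|m_j|+\Delta_j\ge\zeta/2.$$
By the law of total variance,
$$\mathbb E|m_j|^2=\mathbb E\operatorname{tr}(\Sigma^F-\Sigma_j^F)\le\mathbb E\Delta_j.$$
Hence $8\sqrt{\mathbb E\Delta_j}+\mathbb E\Delta_j\ge\zeta/8$, and so $\mathbb E\Delta_j\ge4a$ for an absolute constant $a\in(0,1/2]$.

*The potential decreases.* Work on the range of $\Sigma$, which contains the range of every $\Sigma_j$. Choose a symmetric matrix $H_j$ supported on $F$ with $\|H_j\|_2\le1$ and $\operatorname{tr}H_j(\Sigma_j-\Sigma)=-\Delta_j$. Put
$$G_j=\Sigma^{-1/2}+a\sqrt c\,H_j=\Sigma^{-1/4}(I+X_j)\Sigma^{-1/4},\qquad X_j=a\sqrt c\,\Sigma^{1/4}H_j\Sigma^{1/4}.$$
The eigenvalues of $\Sigma$ on $F$ are at most $1/c$, so $\|X_j\|_2\le1/2$. Thus $G_j$ is positive definite and $(I+X_j)^{-1}\preceq I-X_j+2X_j^2$. Moreover,
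$$\operatorname{tr}\Sigma^{1/2}X_j^2=a^2c\operatorname{tr}(\Sigma H_j\Sigma^{1/2}H_j)\le a^2\sqrt c.$$
It follows that
$$\operatorname{tr}G_j^{-1}\le\operatorname{tr}\Sigma^{1/2}-a\sqrt c\operatorname{tr}H_j\Sigma+2a^2\sqrt c.$$
Expanding $\|G_j^{1/2}\Sigma_j^{1/2}-G_j^{-1/2}\|_F^2\ge0$ gives
$$2\operatorname{tr}\Sigma_j^{1/2}\le\operatorname{tr}G_j\Sigma_j+\operatorname{tr}G_j^{-1}\le\operatorname{tr}\Sigma^{-1/2}\Sigma_j+\operatorname{tr}\Sigma^{1/2}-a\sqrt c\,\Delta_j+2a^2\sqrt c.$$
Since $\mathbb E\Sigma_j\preceq\Sigma$, averaging yields $\mathbb E\operatorname{tr}\Sigma_j^{1/2}\le\operatorname{tr}\Sigma^{1/2}-a^2\sqrt c$.

The entropy of $j$ is $O(c)$, with a constant independent of $K$. Therefore
$$\mathbb E\Phi(B_j)\le\Phi(B_0)+O(c)-Ka^2c.$$
For large $K$ this contradicts the choice of $B_0$. ∎

The third statement says that a typical rectangle is cold if no projector tells its rows from its columns.

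**Lemma 5.** *Let $\Gamma,s,\tau,c$ be as in lemma 2 and put $D=24\tau+8$. Let $R'$ be a typical rectangle on which (4) holds. Suppose that for every $\Pi$,*
$$Q\big\{(x,y)\in R':\ |\Pi u|^2-|\Pi v|^2>5\zeta\big\}\le4e^{-D}Q(R').\tag{8}$$
*Then $Z_{R'}(2s)\le e^{-c}Z_{R'}(s)$.*

*Proof.* Suppose not, and let $\lambda=\log Z_{R'}$. Convexity and (5) give $-c/s\le\lambda'\le0$ on $[2s,4s]$. So some $\sigma$ in this interval has $\lambda''(\sigma)\le c/(2s^2)$.

Put $t=\sigma\Gamma\le4\tau$ and $\xi=\langle u,v\rangle$. Let $\pi\propto Qe^{t\xi}$ be the corresponding distribution on $R'$. Under $\pi$, the mean of $\iota$ is $L+2+\lambda'(\sigma)$ and its variance is $\lambda''(\sigma)$. Hence the mean $m$ and the variance of $\xi$ satisfy
$$|m|\le\frac{L+2}{\Gamma}+\frac c\tau\le\frac14,\qquad\operatorname{Var}_\pi\xi\le\frac c{2\tau^2}\le\frac1{16\rho}.\tag{9}$$

Draw $(x,y)$ from $\pi$ and then draw $w$ from $\mathcal N(\sqrt t(u+v),I)$. Because $|u+v|^2=2+2\xi$, the Gaussian likelihood cancels the factor $e^{t\xi}$. Given $w$, the pair $(x,y)$ therefore has a product distribution $\mu_w\otimes\nu_w$.

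Let $S_w=\mathbb E[uu^\top\mid w]$ and $S'_w=\mathbb E[vv^\top\mid w]$. Both have trace one. By polar decomposition, $S_w^{1/2}(S'_w)^{1/2}$ has the same nonzero singular values as the matrix
$$\big(\sqrt{\mu_w(x)}\,\xi(x,y)\sqrt{\nu_w(y)}\big).$$
Write $\xi=m+(\xi-m)$, where the second term has rank at most $\rho$. This gives
$$\|S_w^{1/2}(S'_w)^{1/2}\|_*\le|m|+\sqrt{\rho\,\mathbb E[(\xi-m)^2\mid w]}.$$
By (9) and Jensen's inequality, the right-hand side has mean at most $1/2$.

The inequality of Powers & Størmer (1970) states that $\|S^{1/2}-(S')^{1/2}\|_F^2\le\|S-S'\|_*$ for positive semidefinite $S,S'$. Let $\Pi_w$ project onto the positive eigenspace of $S_w-S'_w$. Then
$$\operatorname{tr}\Pi_w(S_w-S'_w)=\tfrac12\|S_w-S'_w\|_*\ge1-\|S_w^{1/2}(S'_w)^{1/2}\|_*,$$
and consequently
$$\mathbb E\big[|\Pi_wu|^2-|\Pi_wv|^2\big]\ge1/2.\tag{10}$$

Now consider the reference law in which $(x,y)$ follows $Q$ conditioned on $R'$ and $w$ is an independent standard Gaussian. By (8), the event $|\Pi_wu|^2-|\Pi_wv|^2>5\zeta$ has reference probability at most $4e^{-D}$. The density of the actual law with respect to the reference law is
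$$\frac{\pi(x,y)\,Q(R')}{Q(x,y)}\cdot\exp\Big(\sqrt t\langle w,u+v\rangle-\tfrac t2|u+v|^2\Big).$$
The first factor has mean one and is at most $e^{2t}$. For fixed $(x,y)$, the second factor has second moment $e^{t|u+v|^2}\le e^{4t}$. So the density has second moment at most $e^{6t}\le e^{24\tau}$.

By Cauchy–Schwarz, the event has actual probability at most $\sqrt{4e^{24\tau-D}}=2e^{-4}$. The left-hand side of (10) is thus at most $5\zeta+2e^{-4}<1/2$, a contradiction. ∎

**Proof of lemma 2.** Write $R=A\times B$ and put $D=24\tau+8$. Empty pieces are ignored below.

*Step 1.* Apply lemma 4 with parameter $c+1$ repeatedly, removing concentrated sets from $B$ until the remaining mass is at most $e^{-c}\nu(B)$. Label the product of $A$ with the remainder rare. Since $c\le\tau$ and $\sqrt{\rho c}\le\tau$, we remove $\exp O(\tau+\sqrt\rho)$ sets.

Treat each removed set $B_1$ separately, with its numbers $b(\Pi)$. Call $|\Pi u(x)|^2-b(\Pi)$ the *$\Pi$-deviation* of the row $x$, and $|\Pi v(y)|^2-b(\Pi)$ that of the column $y$.

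*Step 2.* Start with all the rows of $A$. Suppose that the remaining rows have mass above $e^{-c}\mu(A)$. Suppose also that, for some $\Pi$, those with $\Pi$-deviation at least $2\zeta$, or those with $\Pi$-deviation at most $-2\zeta$, make up at least a fraction $e^{-D}$ of the remaining mass. Remove that set $A'$, and repeat while both conditions hold. At most $e^{D+c}$ sets are removed.

Split each $A'\times B_1$ in two. The columns whose $\Pi$-deviation is at most $\zeta$ in absolute value give a narrow rectangle, by lemma 3. The other columns have relative mass at most $e^{-c}$, and we label their rectangle rare.

Let $A_2$ be the set of rows that remain. If $\mu(A_2)\le e^{-c}\mu(A)$, label $A_2\times B_1$ rare and stop. Otherwise, for every $\Pi$, all but a fraction $2e^{-D}$ of $A_2$ has absolute deviation below $2\zeta$.

*Step 3.* Run the same removal on the columns of $B_1$, with threshold $3\zeta$ and stopping mass $e^{-c}\nu(B_1)$. For a removed set $B'$ and its projector, split $A_2\times B'$ in two. The rows with absolute deviation below $2\zeta$ give a narrow rectangle. The other rows have relative mass at most $2e^{-D}\le e^{-c}$, and we label their rectangle rare.

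Let $B_2$ be the set of columns that remain. If $\nu(B_2)\le e^{-c}\nu(B_1)$, label $A_2\times B_2$ rare. Otherwise, for every $\Pi$, all but a fraction $2e^{-D}$ of $B_2$ has absolute deviation below $3\zeta$. Then $A_2\times B_2$ satisfies (8), so by lemma 5 it is cold or atypical.

Rare rectangles arise in five ways, and each way contributes at most $e^{-c}Q(R)$ in total. Each $B_1$ gives at most $4e^{D+c}+1=\exp O(\tau+1)$ rectangles. ∎

### C. The upper bound and the corollaries

**Proof of theorem 2.** Put $V=\sqrt{rL\Lambda}+L$. Fix a cut and run algorithm 1. Every node has $s\le1/4$ and $\Gamma\ge1$, and its rectangle has width at most $\Gamma$. Every step to a node that is split again doubles $s$ or multiplies $\Gamma$ by $\beta$, and a node that is split has $s\le1/8$. So the depth is at most $T=O(\Lambda)$. By (3), $L^*=O(L)$.

*The discarded leaves have probability at most $4\delta$.* A leaf that is not typical satisfies $P(R)\le2P(R\cap\{\iota>L\})$. These leaves have total probability at most $2\delta$.

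For the other leaves, write the charge as $h_{\rm rare}+h_{\rm cold}$ according to the labels of the steps. Let $s_R$ be the value of $s$ at the leaf $R$. We claim that
$$\sum_{\text{leaves}}Q(R)\,e^{h_{\rm rare}(R)}\le6^T,\qquad\sum_{\text{typical leaves}}Z_R(s_R)\,e^{h_{\rm cold}(R)}\le1.\tag{11}$$
For the first sum, a split multiplies the contribution of a node by at most $1+5=6$.

For the second sum, the root is typical and contributes at most one, by (5). The quantity $Z_R(s)$ is additive over a partition of $R$. In a typical rare child, doubling $s$ does not increase it, again by (5). In a cold child, doubling $s$ multiplies it by at most $e^{-c}$, which pays for the charge. This proves (11).

A typical discarded leaf has $h_{\rm rare}>L^*/2$ or $h_{\rm cold}>L^*/2$. By (5) and (11), each of these two classes has probability at most $e^{L+2}6^Te^{-L^*/2}\le\delta$.

*There are $e^{O(V)}$ kept leaves, each of width $O(V)$.* Let $\tau_0=1,\tau_1,\dots,\tau_p$ be the values of $s\Gamma$ along the path to a kept leaf, and put $c_j=c(\tau_j)$. After a narrow step, $c_{j+1}\le\beta c_j$. After a charged step, $c_{j+1}\le4c_j$, and the values $c_j$ at the charged steps sum to at most $L^*$. Hence
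$$\sum_{j=0}^pc_j\le1+\beta\sum_{j=0}^pc_j+4L^*,$$
so $\sum_jc_j=O(L)$. We have $\tau_j\le8c_j+\sqrt{8\rho c_j}$, $p=O(\Lambda)$ and $\Lambda\le L$. Cauchy–Schwarz gives
$$\sum_{j=0}^p(\tau_j+\sqrt\rho)=O\big(L+\sqrt{\rho L\Lambda}+\Lambda\sqrt\rho\big)=O(V).$$

Descend from the root by choosing each child uniformly at random. By lemma 2, each kept leaf is reached with probability at least $e^{-O(V)}$, so there are at most $e^{O(V)}$ of them. The stopping rule gives $\Gamma\le\max(8\tau_p,8(L+2))=O(V)$ at every kept leaf.

*Approximation at one cut.* On a kept leaf, the entrywise square root of $P$ is
$$\sqrt{P(x,y)}=\sum_{j\ge0}\frac{(\Gamma/2)^j}{j!}\Big\langle\sqrt{\mu(x)}\,u(x)^{\otimes j},\ \sqrt{\nu(y)}\,v(y)^{\otimes j}\Big\rangle.$$
Each matrix of inner products here is a product of two matrices of Frobenius norm at most one, so its nuclear norm is at most one. The restriction of $\sqrt P$ to the leaf thus has nuclear norm at most $e^{\Gamma/2}$.

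Let $\Psi$ equal $\sqrt P$ on the kept leaves and zero elsewhere. Then
$$\|\sqrt P-\Psi\|_F\le2\sqrt\delta,\qquad N:=\|\Psi\|_*\le e^{O(V)}.$$
Drop the singular values of $\Psi$ that are below $\delta/N$. Their squares sum to at most $\delta$, and at most $N^2/\delta$ singular values remain. Since $\log(1/\delta)\le L$, the matrix $\sqrt P$ is within Frobenius distance $3\sqrt\delta$ of a matrix of rank $e^{O(V)}$.

*Combining the cuts.* By fact 1, there is a tensor $\mathbf A$ of TT-rank $e^{O(V)}$ with
$$\|\sqrt{\mathbf P}-\mathbf A\|_F\le3\sqrt{n\delta}=\varepsilon/3.$$
The tensor $\mathbf A\odot\mathbf A$ is nonnegative, and its TT-rank is at most the square of that of $\mathbf A$. Finally,
$$\|\mathbf P-\mathbf A\odot\mathbf A\|_1\le\|\sqrt{\mathbf P}-\mathbf A\|_F\,\|\sqrt{\mathbf P}+\mathbf A\|_F\le\frac\varepsilon3\Big(2+\frac\varepsilon3\Big)\le\varepsilon.\qquad∎$$

**Proof of corollary 1.** In the stated range, $\Lambda=O(\log M)$ and $L\le\sqrt{rL\log M}$. Theorem 2 gives the upper bound.

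For the lower bound, assume $\kappa\le1$ and put $a=\kappa^2/64$. Choose

- a prime $d\in[M^{1/10}/2,\,M^{1/10}]$;
- $k=\max(1,\lfloor aL/\log M\rfloor)$;
- the largest even $n\le\sqrt{rk}/4$.

For large $C$ we have $k\le ar$ and $\sqrt{rk}/8\le n\le r\le d$. Hence $k\le\kappa n$, and theorem 1 applies. The energy has TT-rank at most $16n^2/k\le r$ and range at most $(nd)^5\le M$. The right-hand side of (3) is at most
$$k\log(3nd^2)+O(\log M)\le aL+O(\log M)\le L$$
for large $C$. Since $k\ge aL/(2\log M)$,
$$\log\mathrm r_{1/2}(\mathbf P)\ge\kappa n\log d=\Omega\big(\sqrt{rk}\,\log M\big)=\Omega\big(\sqrt{rL\log M}\big).\qquad∎$$

**Proof of corollary 2.** A binary energy of order at most three is a multilinear polynomial of degree at most three. At any cut, each monomial has degree at most one on one of the two sides. Grouping the monomials by that factor shows that the rank is at most $n+2$. Theorem 2 with $\Lambda,L=O(\log n)$ gives the first claim. Theorem 1 with $d=2$ and $k=1$ gives the second. ∎
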